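# Myopic Feedback Breaks the 1 − 1/e Guarantee for Adaptive Influence Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies adaptive influence maximization when seeds must be chosen while the cascade is still running. A $(1-1/e)$-approximation is known both without feedback and with full-adoption feedback, and it has long been sought for the myopic feedback that lies between them. We prove that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient policy achieves it in the independent cascade model. We also prove two much larger separations. Reaching a $1-\varepsilon$ fraction of the optimum requires a budget larger by a factor polynomial in $1/\varepsilon$, instead of logarithmic. The influence added to an ongoing cascade cannot be approximated within $n^{1/e-\varepsilon}$. All three results persist when failed attempts are repeated with probabilities that decay by any fixed factor $\gamma<1$, and all three disappear at $\gamma=1$.

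## 1 Introduction

A company that promotes a product through word of mouth gives it to a few customers and lets their recommendations do the rest. Such a campaign takes time. The company can watch it and adjust its later offers, but it can rarely wait until every chain of recommendations has ended.

Kempe et al. (2003) formalized the choice of these customers as *influence maximization* (IM). In their *independent cascade* (IC) model the expected spread is monotone and submodular, so the greedy algorithm is a $(1-1/e)$-approximation. This ratio is optimal (Feige, 1998). Golovin and Krause (2011) obtained the same ratio against the best adaptive policy under *full-adoption feedback*, where each cascade ends before the next seed is chosen.

Much less is known when seeding and diffusion run together. A $1-1/e$ guarantee for placing one seed every $d$ steps was claimed and later retracted (see Tong and Wang, 2019). The guarantees of Yuan and Tang (2017) and Tong and Wang (2019) deteriorate with the uncertainty that remains when a seed is placed. Vaswani and Lakshmanan (2016) and Tong et al. (2020) proposed heuristics for the version with a deadline.

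Salha et al. (2017) sought to recover $1-1/e$ under this *myopic feedback* by changing the model. In their *modified IC model*, active nodes repeat their attempts at every step, and the utility counts active nodes cumulatively over time. They showed that adaptive submodularity fails without the repetitions, and they proposed attempts with decaying probabilities as a more realistic model for future work.

The failure of adaptive submodularity rules out only one method of proof. To our knowledge, the only inapproximability bound known for any of these problems is Feige's, which leaves open whether some efficient policy achieves $1-1/e$.

The name "myopic" is also used for a variant in which only the edges leaving the seeds are ever observed. There the greedy policy has a constant ratio that is smaller than $1-1/e$ (Peng and Chen, 2019; D'Angelo et al., 2021). We do not treat that variant. Adaptivity gaps (de Azevedo and Hennebelle, 2026) are a separate question, since they compare two optima without regard to computation. So is the adaptive seeding of Seeman and Singer (2013), where chance decides which nodes are available.

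**Our contribution** We answer the question for every decay factor $\gamma$. The standard IC model is $\gamma=0$ and the modified one is $\gamma=1$. The last column below assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and the middle column omits arbitrarily small errors.

| | No feedback, full adoption, or myopic with $\gamma=1$ | Myopic with any $\gamma<1$ |
|---|---|---|
| Best efficient ratio | $1-1/e$ | below $1-1/e-10^{-3}$ (Theorem 1) |
| Budget factor for ratio $1-\varepsilon$ | $O(\log(1/\varepsilon))$ | $(1/\varepsilon)^{\Omega(1)}$ (Theorem 2) |
| Ratio for added influence | $1-1/e$ | below $n^{-1/e+\varepsilon}$ (Theorem 3) |

The three hardness theorems are our main results. They share one mechanism: a seed can reveal an outcome that a slower cascade would reveal too late, and it is hard to choose seeds whose revelations are useful together.

Two algorithms complete the picture. Theorem 4 supplies the entries for $\gamma=1$. It is needed because the greedy policy of Salha et al. does not have the ratio stated for it (Appendix A). Theorem 5 shows that a budget factor $O(1/\varepsilon)$ suffices for any constant number of seeding rounds, so in that case Theorem 2 is tight up to the exponent.

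## 2 Preliminaries

The network is a directed graph on $n$ nodes with edge probabilities $p_e$. Fix a rational $\gamma\in[0,1]$. If the tail of $e$ becomes active at time $t$, its $j$-th attempt along $e$ takes effect at time $t+j$. It succeeds with probability $p_e\gamma^{j-1}$, independently of all other attempts, where $0^0=1$.

Let the *delay* $\xi_e\in\{1,2,\dots,\infty\}$ be the index of the first successful attempt, and let $\mathrm{dist}$ denote distance with respect to the delays. A set $S$ of seeds $(v,t)$ activates $w$ at time
$$\tau_S(w)=\min_{(v,t)\in S}\big(t+\mathrm{dist}(v,w)\big).$$

For a horizon $T$, given in unary, the utility is $F(S)=\sum_w g(\tau_S(w))$. The *final* utility has $g(t)=\mathbf 1\{t\le T\}$. The *cumulative* utility has $g(t)=\max(0,T+1-t)$.

**Definition 1.** Under *myopic feedback*, a policy choosing its seeds for time $t$ knows, for every edge leaving an active node, whether and when it has succeeded up to time $t$.

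Every node may be seeded, at unit cost. A *schedule* allows $k_t$ seeds at time $t$, and its *rounds* are the times with $k_t>0$. The *unit schedule* allows one seed at each of the times $1,\dots,k$, where $k\le T$. We write $\mathrm{val}(\pi)$ for the expected utility of a policy $\pi$, and $\mathrm{OPT}$ for its maximum.

**Definition 2.** A *$\lambda$-policy* may use $\lambda k_t$ seeds at time $t$. It has *ratio* $\alpha$ if $\mathrm{val}(\pi)\ge\alpha\,\mathrm{OPT}$ on every instance, where $\mathrm{OPT}$ refers to the original schedule. It is *efficient* if it runs in randomized polynomial time.

The value of an efficient policy can be estimated to inverse-polynomial accuracy by simulation. Each gap established below therefore excludes efficient policies unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 3 Myopic Feedback through Hidden Coins

In this section $\gamma<1$.

**Coins** An edge of probability $q$ is *dead*, meaning $\xi=\infty$, with probability $\prod_{j\ge0}(1-q\gamma^j)$. Otherwise it is *live*. The product decreases continuously from 1 to 0 as $q$ ranges over $[0,1]$, so it can be set to any $\delta\in(0,1)$. We call such an edge a *$\delta$-coin*. Rounding $q$ to polynomially many bits has a negligible effect, which we ignore.

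A coin settles quickly once its tail is active:
$$\Pr[J<\xi<\infty]\le\frac{\gamma^J}{1-\gamma},\qquad \Pr[\xi=\infty\mid \xi>J]\ge\delta^{\gamma^J}. \tag{1}$$
The first inequality is a union bound. The second follows from $1-ax\ge(1-x)^a$ for $a,x\in[0,1]$. In our graphs, all edges other than coins have probability 1.

**Slow paths and targets** Let $k$ be the total budget and put $L=2k+1$. A *slow path* has $L$ edges, and its internal nodes belong to no other path. A cascade that enters a slow path at its start is still inside it at time $L$.

In Theorems 1 and 2, certain nodes are *targets*. Each target points to $Q$ private leaves, where $Q$ is the number of non-leaf nodes. A target is *reached* if it or one of its leaves is active by time $T$.

If $N$ targets are reached, the final utility is at most $Q(N+1)$ and the cumulative utility is at most $TQ(N+1)$. Conversely, suppose $N$ targets are active by time $2L-1$. Then the final utility is at least $QN$ for any $T\ge2L$, and the cumulative utility is at least $(1-2/L)TQN$ for $T=L^2$. For both utilities it therefore suffices to count targets.

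**Label cover** An instance is a biregular bipartite graph with sides $A,B$, alphabets $\Sigma_A,\Sigma_B$, and a map $\rho_{ab}:\Sigma_A\to\Sigma_B$ on each edge. A labeling satisfies the edge $ab$ if $\rho_{ab}$ sends the label of $a$ to the label of $b$.

We use the following consequence of the PCP theorem and parallel repetition (Raz, 1998; Feige, 1998). There is a constant $c$ such that, for every $s\in(0,1/2)$, it is NP-hard to distinguish these two cases, even with degrees and alphabet sizes at most $s^{-c}$:

- YES: some labeling satisfies every edge.
- NO: no labeling satisfies more than a fraction $s$ of the edges.

**Lemma 1.** *In a NO instance, let every $a\in A$ carry two distributions on lists of at most $K$ labels. Draw a uniform $b\in B$ and independent uniform neighbors $a,a'$. Independently draw a list from the first distribution of $a$ and a list from the second distribution of $a'$. Their projections to $\Sigma_B$ intersect with probability at most $K^2s$.*

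*Proof.* Label each $a$ by a random element of a list drawn from its first distribution. Label each $b$ by the projection of a random element of a list drawn from the second distribution of a random neighbor. Use arbitrary labels for empty lists. The expected fraction of satisfied edges is at least the intersection probability divided by $K^2$. ∎

**An inequality** The first reduction uses the constants
$$\beta=0.1,\qquad \delta=0.15,\qquad p=1-\delta,\qquad \mu=0.1.$$
For $X\in[0,\infty)^3$, put $Z=\beta X_1+(1-\beta)X_2$ and $D=e^{-\beta X_1}-e^{-Z}\in[0,1]$. Define
$$V(X)=p(1-e^{-Z})+\beta\delta X_3(1-pD)+\mu(1-e^{-X_3}).$$

**Lemma 2.** *There are $c_1,c_2,c_3>0$ such that $V(X)\le0.6087+\sum_i c_i(X_i-1)$ for all $X\in[0,\infty)^3$.*

*Proof.* We show that $V$ lies below its tangent plane at $(1,1,1)$. Let $\kappa=p\beta\delta=0.01275$ and $D_0=e^{-\beta}-e^{-1}$. Then $V(1,1,1)=0.60866\ldots$, and the gradient there has the positive entries
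$$c_1=\frac{\beta(p-\kappa)}e+\kappa\beta e^{-\beta},\qquad c_2=\frac{(1-\beta)(p-\kappa)}e,\qquad c_3=\beta\delta(1-pD_0)+\frac\mu e.$$

Write $\Gamma(t,t_0)=e^{-t}-e^{-t_0}+e^{-t_0}(t-t_0)\ge0$. The function $V$ minus its tangent plane equals
$$-(p-\kappa)\Gamma(Z,1)-\kappa\Gamma(\beta X_1,\beta)-\mu\Gamma(X_3,1)-\kappa(X_3-1)(D-D_0). \tag{2}$$

Let $u=|X_3-1|$ and $d=|D-D_0|\le1$. By the AM–GM inequality,
$$ud\le\frac{9u^2}{4(2+u)}+\frac{(2+u)d^2}{9}.$$
Using $ud^2\le ud$ and rearranging gives
$$ud\le\frac{81}{32}\cdot\frac{u^2}{2+u}+\frac{d^2}4.$$

For all real $x$ we have $e^{-x}-1+x\ge x^2/(2+|x|)$. For $x\ge0$ this is $\tanh(x/2)\le x/2$, and for $x\le0$ it follows from the Taylor series. Hence $u^2/(2+u)\le e\,\Gamma(X_3,1)$.

Next, put $z=e^{-t}\le1$ and $z_0=e^{-t_0}\le 1$. The derivative of $\Gamma$ with respect to $z$ is $(z-z_0)/z$, so $\Gamma(t,t_0)\ge(z-z_0)^2/2$. Hence $d^2/4\le\Gamma(Z,1)+\Gamma(\beta X_1,\beta)$.

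Combining these bounds,
$$\kappa ud\le\tfrac{81e\kappa}{32}\Gamma(X_3,1)+\kappa\Gamma(Z,1)+\kappa\Gamma(\beta X_1,\beta).$$
Since $81e\kappa/32<0.088<\mu$ and $\kappa<p-\kappa$, expression (2) is nonpositive. ∎

## 4 Theoretical Limits for Myopic Adaptive Strategies

### 4.1 Hardness results

We start with the approximation ratio. In our instance, the optimal policy tests one tenth of the coins early and repairs exactly the dead ones. A policy that cannot solve label cover loses the usual factor $1-1/e$ in coverage. It also fails to align its repairs with its tests, so many repairs go to targets that would have been reached anyway.

The cells used below come from Feige's partition systems. The additional loss comes from combining them with coins, slow paths and repairs.

**Theorem 1.** *Let $\gamma<1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient policy has ratio $1-1/e-10^{-3}$ under myopic feedback. This holds for both utilities, with the unit schedule or with two rounds. For the final utility, it also holds when policies may place their $k$ seeds at any times up to $T$.*

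*Proof.* Fix a small $\eta>0$. Constants in $O(\cdot)$ are absolute. Choose in turn:

- $m_i=\lceil c_i/\eta\rceil$ for $i=1,2,3$;
- a multiple $h\ge1/\eta$ of 10, and $K=\lceil h/\eta\rceil$;
- a label cover instance with $s=\eta/(hK)^2$.

**Construction.** There are three kinds of *variables*: fast ($i=1$), slow ($i=2$) and repair ($i=3$). Each $a\in A$ has $m_i$ copies of kind $i$, which inherit its neighbors and projections. The budget is the number of variables, $k=(m_1+m_2+m_3)|A|$.

Positions $1,\dots,\beta h$ are fast, positions $\beta h+1,\dots,h$ are slow, and positions $h+1,\dots,h+\beta h$ are repair positions. A *test* consists of a vertex $b\in B$ and, for each position, a variable of that kind adjacent to $b$. In a uniform test, the entries are independent given $b$, and each is uniform among the variables of its kind.

A *cell* is a test together with a function $y:\Sigma_B\to\{1,\dots,h\}$. Each cell has $N_0$ disjoint $\delta$-coins, whose heads are its *coin targets*, and $\mu N_0$ further *plain targets*. Let $H$ be the total number of coins. We take $N_0\ge\eta^{-2}$ to be a constant multiple of 20, large enough that $k\le\eta H$.

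Suppose variable $x$ occupies position $j$ in the test of a cell. For a label $\ell\in\Sigma_A$, let $\sigma=\rho_{xb}(\ell)$.

- If $j\le h$, the pair $(x,\ell)$ *claims* the cell when $y(\sigma)=j$.
- If $j>h$, it *claims* the cell when $y(\sigma)=j-h$. It *owns* the cell's plain targets when $y(\sigma)\equiv j\pmod{\beta h}$.

The graph has three kinds of *main nodes*.

- A fast node $(x,\ell)$ has an edge to the tail of every coin in the cells it claims.
- A slow node $(x,\ell)$ has a separate slow path to the tail of every coin in the cells it claims.
- A repair node $(x,\ell,P)$ exists for every choice $P$ of $\delta N_0$ coin targets in each cell claimed by $(x,\ell)$. It has a separate slow path to each chosen target and to each plain target that $(x,\ell)$ owns.

Each variable occurs in a constant number of cells, so the graph has polynomial size. A seed that is not a main node is *stray*. It can affect at most one coin and one target.

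**YES case.** Using a satisfying labeling, seed one node for each fast variable, then for each slow variable, and then for each repair variable. With two rounds, seed the first two groups at time 1 and the last at time $k$.

If $\sigma$ is the label of $b$, a cell is claimed by the variable at position $y(\sigma)$. For a fraction $\beta$ of the cells this position is fast, and exactly these cells are also claimed by a repair variable. Every plain target is owned.

By (1), with probability $1-o(1)$ every live coin has delay at most $|A|$. In that event, the dead coins of the fast cells are known before the first repair is chosen. Choose each $P$ to contain as many of their heads as possible. The expected number left out is at most $\sqrt{N_0}\le\eta N_0$ per cell. The expected number of targets active by time $2L-1$ is therefore at least
$$(p+\beta\delta+\mu-O(\eta))H=(0.965-O(\eta))H. \tag{3}$$

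**NO case.** Only repair seeds placed by time $L$ matter. Under the two fixed schedules there are no later seeds. With free timing we take $T=2L$, so later repair seeds reach no target. We discard them.

Call a cell *hit* if a fast or slow seed claims it. Call it *hidden* if it is hit but no fast seed claims it. For a cell $C$, let $z_C$ be the number of repair seeds claiming it. Let $P_C$ be the set of its coins whose heads they choose, so that $|P_C|\le\delta N_0z_C$. Apart from the effect of stray seeds, the number of reached coin targets in $C$ is at most
$$\mathbf 1\{C\text{ hit}\}\,\mathrm{live}(C)+|P_C|-\mathbf 1\{C\text{ hidden}\}\,\mathrm{live}(P_C),$$
where $\mathrm{live}(\cdot)$ counts live coins.

We have $\mathbb E|\mathrm{live}(C)-pN_0|\le\sqrt{N_0}$. Let $P'_C\subseteq P_C$ consist of the coins whose tails are inactive at time $L$. Given the history up to that time, they are independently live with probability $p$. Hence
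$$\mathbb E\big|\mathrm{live}(P'_C)-p|P'_C|\big|\le\sqrt{N_0}.$$
In a hidden cell, every coin of $P_C\setminus P'_C$ is accounted for by a stray seed.

It follows that cell $C$ has at most
$$N_0\Big(p\,\mathbf 1\{C\text{ hit}\}+\delta z_C\big(1-p\,\mathbf 1\{C\text{ hidden}\}\big)\Big) \tag{4}$$
reached coin targets, plus a nonnegative error. These errors, including those due to stray seeds, have total expectation $O(\eta H)$.

Expression (4) depends only on the final set of seeds. We now bound its sum for every such set.

The *list* of a variable is the multiset of labels of its seeded nodes. Let $\bar\ell_i$ be the average list size for kind $i$. The budget gives $\sum_i m_i\bar\ell_i\le\sum_i m_i$, and hence
$$\sum_i c_i\bar\ell_i\le\sum_i c_i+3\eta. \tag{5}$$
In particular, $\bar\ell_i=O(1)$.

Call a test *good* if all its lists have size at most $K$ and the lists at distinct positions have disjoint projections. Apply Markov's inequality to the list sizes, and apply Lemma 1 with longer lists replaced by empty ones. The fraction of tests that are not good is $O(h/K+h^2K^2s)=O(\eta)$. Their cells contain $O(\eta H)$ targets.

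For a test, let $X_1$ and $X_2$ be the average numbers of distinct projected labels per fast and per slow position. Let $X_3$ be the average list size per repair position. Over a uniform test, $\mathbb EX_i\le\bar\ell_i$.

Fix a good test and draw $y$ uniformly. Distinct positions depend on disjoint coordinates of $y$. Since $|(1-1/h)^{ht}-e^{-t}|\le1/h$ for all $t\ge0$, we obtain the following.

- The cell is hit with probability $1-e^{-Z}\pm O(\eta)$.
- It is hidden with probability $D\pm O(\eta)$.
- The variable $z_C$ has mean $\beta X_3$ and is independent of these two events.
- Its plain targets are owned by a seed with probability at most $1-e^{-X_3}+O(\eta)$.

Thus (4) and the plain targets together average at most $N_0\big(V(X)+O(\eta)(1+X_3)\big)$ over the cells of this test.

Now apply Lemma 2. Its right-hand side is nonnegative because $V$ is, so we may sum it over all tests. By (5), the expected number of reached targets is at most
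$$(0.6087+O(\eta))H. \tag{6}$$
Since $0.6087/0.965<0.6308<1-1/e-10^{-3}$, comparing (3) with (6) for small $\eta$ completes the proof. ∎

With the unit schedule, the proof for the final utility works for every $T\ge2L$, so the diffusion may be left to finish. Multiplying $L$ by $d$ gives the same result for one seed every $d$ steps. Theorem 1 thus covers the problem of Tong and Wang (2019), and its last sentence covers that of Tong et al. (2020).

We next ask how much extra budget makes up for the loss. Without feedback or with full-adoption feedback, greedy with $\lambda k$ seeds has ratio $1-e^{-\lambda}$ (Golovin and Krause, 2011). Under myopic feedback, the error cannot decrease faster than polynomially.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\gamma<1$ and let $\lambda\ge2$ be an integer. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient $\lambda$-policy has ratio $1-\lambda^{-C}$ under myopic feedback. This holds for both utilities, with the unit schedule or with two rounds.*

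*Proof.* Put $K=600\lambda^2$ and take a label cover instance with $s=K^{-6}$. We add dummy coordinates, in the manner of Feige and Kilian (2000), so that concentrating seeds on a few variables does not help.

A *variable* is a tuple $x\in A^K$, and its labels are tuples $\ell\in\Sigma_A^K$. Let $n_0=|A|^K$ and $\Lambda=|\Sigma_A|^K$.

A random *test* $(i,b,x,x')$ is drawn as follows. Choose $i\le K$ and $b\in B$ uniformly. Then choose $x,x'$ independently and uniformly among the variables whose $i$-th coordinate is adjacent to $b$. The test has one *cell* for each $\sigma\in\Sigma_B$. The pair $(x,\ell)$ claims the first side of the cell $\rho_{x_ib}(\ell_i)$. Pairs $(x',\ell)$ claim second sides in the same way.

**Claim.** *In a NO instance, fix at most $3\lambda n_0$ pairs $(x,\ell)$. The expected number of cells of a random test that they claim on both sides is at most $1/16$.*

To prove this, first let $f:A^K\to\{0,1\}$ have mean $\alpha$, and put $f_i=\mathbb E[f\mid x_i]$. The functions $f_i-\alpha$ are projections of $f-\alpha$ onto orthogonal subspaces, so $\sum_i\mathrm{Var}f_i\le\alpha$. Conditional independence and Jensen's inequality give
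$$\mathbb E[f(x)f(x')]\le\frac1K\sum_i\mathbb Ef_i^2\le\alpha^2+\frac\alpha K. \tag{7}$$

Let $t,t'$ be the numbers of chosen labels of $x,x'$. Each has mean at most $3\lambda$. The number of doubly claimed cells is at most
$$(\min(t,t')-K)_++K\,\mathbf 1\{\max(t,t')>K^2\}+K\,\mathbf 1\{t,t'\le K^2\text{ and some cell is doubly claimed}\}.$$

Put $\alpha_j=\Pr[t\ge j]\le3\lambda/j$. By (7), the first term has mean at most
$$\sum_{j>K}\Big(\alpha_j^2+\frac{\alpha_j}K\Big)\le\frac{3\lambda(3\lambda+1)}K.$$
The second term has mean at most $6\lambda/K$. The third has mean at most $K\cdot K^4s=1/K$, by Lemma 1 applied, for each $i$, to the lists of $i$-th coordinates. The total is less than $1/16$, which proves the claim.

**Construction.** Let $\delta\le1/(24\lambda)$ be the reciprocal of an integer, to be fixed below. Sample $M=n_0/\delta^2$ independent tests. Each of their cells has one target, which is the head of two $\delta$-coins with private tails, one for each side.

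A main node $(x,\ell)$ has an edge to the tail of each side that it claims. A *root* has a separate slow path to every tail. All other nodes are *stray*, and each of them belongs to one target. The budget is $k=3n_0$.

The expected number of targets with a live coin is $B_0=(1-\delta^2)M|\Sigma_B|$. Call the other targets *lost*.

**YES case.** Seed the $n_0$ main nodes given by a satisfying labeling, and then the root. Every test has one doubly claimed cell. The number of lost targets in these cells is binomial with mean $n_0$.

By (1), with probability $1-o(1)$ every live coin has delay at most $n_0$, so these lost targets are known at time $2n_0+1$. Spend the last $n_0$ seeds on them. With two rounds, use the times 1 and $k$ instead. In expectation, at least $B_0+n_0-o(n_0)$ targets are active by time $2L-1$.

**NO case.** For a set $S$ of at most $3\lambda n_0$ main nodes, let $Y_S$ count the doubly claimed cells that have at least one dead coin. Over the choice of tests and coins, $Y_S$ is a sum of $M$ independent variables in $[0,|\Sigma_B|]$. By the claim, its mean is at most $2\delta M/16=n_0/(8\delta)$. The Chernoff bound gives
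$$\Pr\Big[Y_S>\frac{n_0}{4\delta}\Big]\le\exp\Big(-\frac{n_0}{24\,\delta\,|\Sigma_B|}\Big).$$

There are at most $(e\Lambda^{3\lambda})^{n_0}$ sets $S$. Both $|\Sigma_B|$ and $\log\Lambda$ are $\lambda^{O(1)}$. We can therefore choose $\delta=\lambda^{-O(1)}$ so that $\max_SY_S\le n_0/(4\delta)$ except with probability $4^{-n_0}$. By Markov's inequality, with probability at least $1-2^{-n_0}$ the sampled graph has failure probability at most $2^{-n_0}$ over the coins alone. Fix such a graph and any $\lambda$-policy.

Say that a main seed *touches* the coins on the sides it claims, and that a stray seed touches both coins of its target. Expose the coins one at a time as they are first touched. All seeds are placed before time $L$, so the policy knows nothing about untouched coins.

A lost target can be reached only through a stray seed, and then both its coins are touched. Whenever the later of a target's two coins is exposed, it is dead with conditional probability $\delta$. So the expected number of reached lost targets is at most $\delta$ times the expected number of targets with both coins touched and the earlier one dead.

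Each such target either has a stray seed or is counted by $Y_S$, where $S$ is the final set of main seeds. The expected number of reached lost targets is thus at most
$$\delta\Big(3\lambda n_0+\frac{n_0}{4\delta}\Big)+o(1)\le\frac{3n_0}8+o(1).$$

For large instances, the two cases differ by more than $n_0/2$ targets, out of $n_0|\Sigma_B|/\delta^2$. The relative gap is at least $\delta^2/(2|\Sigma_B|)=\lambda^{-O(1)}$. ∎

Finally, suppose some nodes are already active at time 1, as happens in the middle of a campaign. The *added influence* of $\pi$ is $\mathrm{val}(\pi)-\mathrm{val}(\emptyset)$, where $\emptyset$ is the policy that places no seeds. Subtracting a constant preserves submodularity, so the usual guarantees apply to this objective without feedback and with full-adoption feedback. Under myopic feedback they fail by a polynomial factor.

**Theorem 3.** *Let $\gamma<1$ and $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient policy always obtains a fraction $n^{-1/e+\varepsilon}$ of the optimal added influence under myopic feedback. This holds for the final utility, the unit schedule and a single initially active node.*

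*Proof.* Let $\eta=\varepsilon/4$. By Feige (1998), given subsets of an $m$-element universe and an integer $k_0$, it is NP-hard to distinguish whether $k_0$ sets cover the universe or any $k_0$ sets cover at most $(1-1/e+\eta)m$ elements. We may assume that every element lies in some set.

Fix a constant $J\ge1$ with $\gamma^J\le\eta$, and put $k=k_0+J+1$. We may assume $k\le(1+\eta)k_0$, since instances with bounded $k_0$ can be solved by enumeration.

Create a node for each set and each element, with edges from sets to their elements. The initially active node has a slow path to every set. Add $N$ sinks, and join each element to each sink by a $\delta$-coin, where $\delta^m=1/N$. Let $T=L+2+N$.

Without seeds, all nodes other than sinks are active by time $L+2$. Call a sink *lost* if all its coins are dead. By (1), for large $N$ the expected number of other sinks that are inactive at time $T$ is at most $1/N$. The added influence is therefore the expected number of seeded lost sinks, plus a term in $[0,1/N]$.

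**YES case.** Seed a cover and wait until time $k$, when every coin has made at least $J$ attempts. With probability at least $1-(1-1/N)^N\ge1/2$, some sink is still inactive. Seed it. By (1), it is lost with conditional probability at least $\delta^{\eta m}=N^{-\eta}$. The added influence is at least $N^{-\eta}/2$.

**NO case.** Up to time $k$, the active elements lie in the union of at most $k$ sets. Choosing $k_0$ of these at random shows that the union has size at most
$$\frac k{k_0}(1-1/e+\eta)m\le(1-1/e+2\eta)m.$$
So whenever a sink is seeded, at least $(1/e-2\eta)m$ of its coins are unobserved. It is lost with conditional probability at most $N^{-1/e+2\eta}$. The added influence is at most $(k+1)N^{-1/e+2\eta}$.

Take $N$ to be a sufficiently large polynomial in the input size. Then $n\le2N$, and the ratio between the two cases is at most $\tfrac12n^{-1/e+4\eta}$. ∎

### 4.2 The role of the model hypotheses

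The modified IC model makes two assumptions: attempts are repeated without decay, and active nodes stay active. Section 4.1 shows that the first cannot be relaxed to any $\gamma<1$. We now show that it is sufficient, even without the second.

The algorithm applies the tabular greedy method of Streeter et al. (2009) to the layered graph of Salha et al. (2017). It uses nested simulation of constant depth, as Chen and Goldberg (2018) do for optimal stopping.

**Theorem 4.** *Let $\gamma=1$, and fix $\varepsilon>0$ and an integer $\lambda\ge1$. For every schedule and every $\zeta>0$, there is a $\lambda$-policy $\pi$, running in time polynomial in the input size and $1/\zeta$, such that*
$$\mathrm{val}(\pi)-\mathrm{val}(\emptyset)\ge(1-e^{-\lambda}-\varepsilon)\big(\mathrm{OPT}-\mathrm{val}(\emptyset)\big)-\zeta.$$
*This holds for both utilities, even if active nodes are deactivated independently at each step.*

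*Proof.* The layered graph has a copy of each node for each time. Its edges join consecutive layers and are independently live. An edge between consecutive copies of a node records that the node is not deactivated. Given the edge states $\omega$, the utility counts reachable copies, so $F$ is monotone and submodular.

At time $t$, a policy may act as if it knew the states $\omega_{<t}$ of all edges leaving earlier layers. The unobserved ones leave inactive copies and have no effect, so the policy can sample them itself.

Number the available seeding slots $1,\dots,K$ in time order, and let $t_i$ be the time of slot $i$. Fix a large constant $m$. We fill a table of *proposals* $Y_{j,i}$ in layer $t_i$, for rows $j\le m$ and slots $i\le K$. Each slot draws an independent uniform color $\chi_i\in\{1,\dots,m\}$ and seeds $Y_{\chi_i,i}$. The proposals do not depend on the colors.

Order the entries lexicographically. For $e=(j,i)$, let
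$$S_{<e}=\{Y_{\chi_{i'},i'}:\ i'\ne i,\ (\chi_{i'},i')<e\}.$$
Let $G_e(v)$ be the expected marginal gain of $(v,t_i)$ over $S_{<e}$, given $\omega_{<t_i}$ and the proposals of earlier entries in slots up to $i$. The expectation is over the colors and the future. We choose $Y_e$ to maximize a sample estimate of $G_e$, with expected loss at most $\zeta/K$. Since $0\le F\le nT$, a polynomial number $N$ of samples suffices.

A sample draws the future edges and completes only the first $j-1$ rows. The time $R_j$ needed to complete $j$ rows therefore satisfies $R_j\le(KN+1)(R_{j-1}+\mathrm{poly})$. This is polynomial for constant $m$.

Run an optimal policy on $\omega$, and assign each of its seeds to $\lambda$ slots with the same time. The seed $o_i$ assigned to slot $i$ is a function of $\omega_{<t_i}$, so it is a candidate for $Y_{j,i}$.

Let $S_j$ be the set of seeds with colors at most $j$, and put $\Phi_j=\mathbb EF(S_j)$. Adding entry $e=(j,i)$ to the table increases the expected utility by
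$$\frac1m\,\mathbb EG_e(Y_e)\ge\frac1m\Big(\mathbb E\big[F(S_j\cup\{o_i\})-F(S_j)\big]-\frac\zeta K\Big),$$
because $S_{<e}\subseteq S_j$. Summing over $i$ and using submodularity again gives
$$\Phi_j-\Phi_{j-1}\ge\frac\lambda m(\mathrm{OPT}-\Phi_j)-\frac\zeta m.$$
Thus $\mathrm{OPT}-\Phi_m\le(1+\lambda/m)^{-m}(\mathrm{OPT}-\Phi_0)+\zeta$. Since $\Phi_0=\mathrm{val}(\emptyset)$ and $\Phi_m=\mathrm{val}(\pi)$, a large $m$ proves the theorem. ∎

For $\gamma<1$, the polynomial budget factor of Theorem 2 is also sufficient when there are few rounds. The proof is in Appendix B.

**Theorem 5.** *For every $\gamma$, $\varepsilon>0$ and integer $\lambda\ge1$, some efficient $\lambda$-policy has ratio $\lambda/(\lambda+r)-\varepsilon$ on schedules with $r$ rounds, for both utilities.*

## 5 Conclusions

Under myopic feedback, the classical guarantees of influence maximization are available exactly when activation attempts do not decay, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. With any decay, and in particular in the standard IC model, competing with the optimum is strictly harder than with no feedback or with complete feedback. Switching to the cumulative utility does not restore $1-1/e$.

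Several questions remain. The margin in Theorem 1 is small, and we have not determined the optimal ratio for $\gamma<1$ or the exponent in Theorem 2. Theorem 5 is weak when there are many rounds. Our reductions also rely on observing non-seed nodes, so they do not settle the variant in which only the edges leaving seeds are revealed.

## A. The myopic greedy policy does not reach 1 − 1/e

Theorem 1 of Salha et al. (2017) states a ratio of $1-1/e$ for the policy that maximizes the expected marginal cumulative utility at each step. The following deterministic instance contradicts it, for any unit schedule with $2\le k\le T$.

Node $a$ starts $N$ otherwise disjoint paths of length $T-2$, and the end of each path points to $(T-2)N$ leaves. A separate node $b$ points to $N^2$ leaves. Fix $T\ge3$ and let $N$ grow. Up to terms $O(N)$:

- $a$ is worth $(T-2)N^2$ at time 1 and nothing later;
- $b$ is worth $(T-1)N^2$ at time 1 and $(T-2)N^2$ at time 2;
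- every other node is worth nothing.

Greedy starts with $b$ and obtains $(T-1)N^2+O(N)$. Seeding $a$ and then $b$ gives at least $2(T-2)N^2$. The limiting ratio $(T-1)/(2T-4)$ is $0.6$ for $T=7$ and tends to $1/2$.

The bound of Golovin and Krause does not apply here because it needs every seed of the optimal policy to remain available at every greedy step. A time-stamped seed is available at one step only.

## B. Proof of Theorem 5

We credit a seed with the nodes it reaches first, as in competitive diffusion and valid utility games (Bharathi et al., 2007; Vetta, 2002). Define
$$\mathrm{lead}(v,t\mid S)=\sum_w g\big(t+\mathrm{dist}(v,w)\big)\,\mathbf 1\{t+\mathrm{dist}(v,w)<\tau_S(w)\}.$$
For a $\lambda$-policy $\pi$, let $\mathcal H_t$ be its history just before seeding at time $t$. Let $S_t$ be its seeds up to and including that time.

**Lemma 3.** $\mathrm{OPT}\le\mathrm{val}(\pi)+\sum_tk_t\,\mathbb E\max_v\mathbb E[\mathrm{lead}(v,t\mid S_t)\mid\mathcal H_t]$.

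*Proof.* Write $\xi_u$ for the vector of delays leaving $u$, identifying values above $T$ with $\infty$. Like Peng and Chen (2019), we use an independent copy $\xi'$ of the randomness. Let $\tau$ be the activation times under $\pi$.

Run a deterministic optimal policy in a *shadow* process with activation times $\sigma$. In the shadow, node $u$ uses $\xi_u$ if $\tau(u)\le\sigma(u)$, and uses $\xi'_u$ otherwise.

**The shadow has the correct law.** Fix a possible run of the optimal policy, with activation times $\sigma(u)$ and delay vectors $a_u$ at its active nodes. The probability that the shadow equals this run is $\mathbb E\prod_uW_u$. Here $W_u=\mathbf 1\{\xi_u=a_u\}$ if $\tau(u)\le\sigma(u)$, and $W_u=\Pr[\xi_u=a_u]$ otherwise.

Expose each $\xi_u$ when the run of $\pi$ activates $u$. Start with $\prod_u\Pr[\xi_u=a_u]$, and replace a factor by its indicator whenever $u$ is activated by time $\sigma(u)$. This is a martingale, so $\mathbb E\prod_uW_u=\prod_u\Pr[\xi_u=a_u]$, as required. Consequently,
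$$\mathrm{OPT}-\mathrm{val}(\pi)\le\mathbb E\sum_wg(\sigma(w))\,\mathbf 1\{\sigma(w)<\tau(w)\}. \tag{8}$$

**Charging to shadow seeds.** Suppose $\sigma(w)<\tau(w)$, and follow the shadow's activation path from a seed $(v,t)$ to $w$. If a node on it had $\tau\le\sigma$, it would use $\xi$, and the next node would also have $\tau\le\sigma$. Hence every node on the path has $\sigma<\tau$ and uses $\xi'$.

Call a path from $v$ *ahead* if, starting at time $t$ with delays $\xi'$, it reaches each of its nodes strictly before $\tau_{S_t}$. Since $\tau\le\tau_{S_t}$, the path above is ahead. It also avoids the nodes activated in the shadow before time $t$.

The choice of $v$ depends only on $\mathcal H_t$ and on $\xi'$ at those earlier nodes. Resample $\xi'$ there. The path remains ahead, and given $\mathcal H_t$ the seed $v$ is now independent of $(\xi,\xi',S_t)$.

Let $A_t(v)$ be the sum over $w$ of $g$ evaluated at the earliest arrival at $w$ along an ahead path, counting zero if there is none. Each shadow seed of time $t$ contributes at most $\mathbb E\max_v\mathbb E[A_t(v)\mid\mathcal H_t]$ to (8).

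**Comparison with the lead.** Fix $v$. Spread blue from $S_t$ and red from $(v,t)$. Each node takes the first color to arrive, with ties going to blue. Red nodes use $\xi'$ and all others use $\xi$.

A node's color is fixed before its delays are used, and all nodes active before time $t$ are blue. So, given $\mathcal H_t$ and $S_t$, the combined delays have the same law as $\xi$.

Blue cannot arrive anywhere before $\tau_{S_t}$. By induction along an ahead path, each of its nodes is red and is activated no later than the path arrives. Under the combined delays, the red nodes are exactly those that $(v,t)$ reaches strictly before $S_t$ does. Hence
$$\mathbb E[A_t(v)\mid\mathcal H_t]\le\mathbb E[\mathrm{lead}(v,t\mid S_t)\mid\mathcal H_t].\qquad∎$$

**The policy.** In a round $t$, put $b=\lambda k_t$. Run multiplicative weights over the nodes for $R$ iterations. In iteration $l$, with current distribution $x^l$, draw a batch $B^l$ of $b$ independent nodes from $x^l$. Independently sample delays conditioned on $\mathcal H_t$, and give each node $v$ the payoff
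$$u^l(v)=\mathrm{lead}(v,t\mid S_{t-1}\cup B^l)\in[0,nT].$$
Finally, seed $B^l$ for a uniformly random $l$.

The regret bound of Freund and Schapire (1997) gives, for every $v$,
$$\frac1R\sum_lu^l(v)\le\frac1R\sum_l\langle x^l,u^l\rangle+O\Big(nT\sqrt{\tfrac{\log n}R}\Big).$$
Given $\mathcal H_t$, the left side has expectation $\mathbb E[\mathrm{lead}(v,t\mid S_t)\mid\mathcal H_t]$.

On the right, $\langle x^l,u^l\rangle$ is the mean lead of one more draw from $x^l$. In expectation, this is at most the lead of a member of $B^l$ over $S_{t-1}$ and the other $b-1$ members. These $b$ leads count disjoint sets of nodes, so they sum to at most $F(S_{t-1}\cup B^l)$. By symmetry, a polynomial $R$ therefore ensures
$$k_t\,\mathbb E\max_v\mathbb E[\mathrm{lead}(v,t\mid S_t)\mid\mathcal H_t]\le\frac{\mathrm{val}(\pi)}\lambda+\frac\varepsilon r.$$
Lemma 3 now gives $\mathrm{OPT}\le(1+r/\lambda)\,\mathrm{val}(\pi)+\varepsilon$. Since $\mathrm{OPT}\ge1$, the theorem follows. ∎
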